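\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{geometry}

\def\d{{\rm d}}
\def\1{\mathbf{1}}
\def\cov{{\rm cov}}
\def\C{\mathbb{C}}
\def\B{\mathbb{B}}
\def\D{\mathbb{D}}
\def\Z{\mathbb{Z}}
\def\cP{\mathcal{P}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\renewcommand{\vec}{\bm}
\newcommand{\p}{\overset{\Pr}{\to}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the limit theorem for change-point detection in a copula with breaks in the marginal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rohmer's test detects a change in the copula of a multivariate sample whose margins may break at known times. The null limit of the test process was derived from a linearization theorem for the two-sided sequential empirical copula process. We give a direct proof under the same assumptions. It rests on a pathwise inequality, obtained from one application of the mean value theorem, which bounds the linearization error on all subsamples at once by two moduli of continuity. The only central limit theorem needed is the classical one for the sequential empirical process. The same inequality handles multiple breaks, multiplier resampling for independent data, and the limit of the test process for strongly mixing data with ties.
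\end{abstract}

\begin{keyword}
change-point tests \sep ranks \sep sequential empirical copula process \sep modulus of continuity
\end{keyword}
\end{frontmatter}

\section{Introduction}

Consider random vectors $\vec X_1,\ldots,\vec X_n$ in dimension $d\geq 2$ whose marginal cumulative distribution functions (m.c.d.f.s) are continuous. By the theorem of \citet{Skl59}, the cumulative distribution function (c.d.f.) of each vector splits uniquely into its margins and a copula. One may thus ask whether
$$
H_{0,c}:\ \vec X_1,\ldots,\vec X_n\text{ share one copula } C
$$
holds, even when the margins move.

For constant margins, \citet{BKRS14} compare the empirical copulas before and after each candidate change point. \citet{Roh16} lets the margins break at a known time $m$ and computes the ranks separately on each side of $m$. His main result, Proposition~2.1, is the weak limit of the resulting process $\D_{n,m}$ under $H_{0,c}$. He deduces it from Proposition~3.3 of \citet{BKRS14}, which linearizes the empirical copula uniformly over subsamples. That proposition rests in turn on Theorem~3.4 of \citet{BK16}, where the main work is done. For a single sample the linearization is due to \citet{Seg12}. \citet{BV13} obtain it from Hadamard differentiability, and \citet{VS14} provide a delta method that carries such results over to subsamples.

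Our purpose is to prove Rohmer's result without using any of these theorems. As in \citet{Seg12}, we write the empirical copula at $\vec u$ as an ordinary empirical c.d.f.\ at a vector $\vec v$ of order statistics, and apply the mean value theorem to $C$. This produces a point $\vec w$ between $\vec u$ and $\vec v$. Two observations then finish the proof.
\begin{enumerate}
\item The derivatives of $C$ can be left at $\vec w$. If the empirical process is moved to $\vec w$ as well, the expression obtained is the linearized process itself, evaluated at $\vec w$. So no remainder involving differences of derivatives has to be estimated.
\item The distance from $\vec v$ to $\vec u$ need not be small, but its product with the relative length of the subsample is uniformly small. Apart from rounding, every error is an increment over a rectangle with at most these side lengths, and a rectangle of small area has a short side.
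\end{enumerate}

Section~2 states the results for one break in the m.c.d.f.s, and Section~3 those for several breaks. Section~4 treats strong mixing and compares the argument with earlier ones. The whole proof of the main result is Appendix~A. Appendix~B concerns resampling only.

\section{Limit of the test process when one break time in the m.c.d.f.s is known}

We write $\ell^\infty(T)$ for the bounded real functions on $T$, with the supremum norm $\|\cdot\|$. The arrows $\leadsto$ and $\p$ denote weak convergence and convergence in outer probability, as in \citet{VW96}.

A \emph{block} is a set $I=\{k+1,\ldots,l\}$ with $0\leq k<l\leq n$. Let $F_{I,j}$ be the empirical c.d.f.\ of the $X_{ij}$, $i\in I$. The pseudo-observations and the empirical copula of the block are
$$
\hat{\vec U}^I_i=(F_{I,1}(X_{i1}),\ldots,F_{I,d}(X_{id})),\qquad
C_I(\vec u)=\frac1{|I|}\sum_{i\in I}\1(\hat{\vec U}^I_i\leq\vec u),\quad \vec u\in[0,1]^d.
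$$
The break time $m$ divides the indices into two \emph{regimes}, $\{1,\ldots,m\}$ and $\{m+1,\ldots,n\}$. A block contained in one regime is called \emph{homogeneous}. For $0\leq s\leq t\leq1$, let $\cP(s,t)$ consist of the nonempty intersections of $\{\ip{ns}+1,\ldots,\ip{nt}\}$ with the regimes, and let $\lambda_n(s,t)=(\ip{nt}-\ip{ns})/n$. With $0/0=0$, the estimator and the test process of \citet{Roh16} are
\begin{align*}
C_{\ip{ns}+1:\ip{nt},m}&=\frac{1}{\ip{nt}-\ip{ns}}\sum_{I\in\cP(s,t)}|I|\,C_I,\\
\D_{n,m}(s,\vec u)&=\sqrt n\,\lambda_n(0,s)\lambda_n(s,1)\{C_{1:\ip{ns},m}(\vec u)-C_{\ip{ns}+1:n,m}(\vec u)\}.
\end{align*}
In terms of $\C_n(I,\vec u)=n^{-1/2}|I|\{C_I(\vec u)-C(\vec u)\}$, this reads
\begin{equation}\label{D}
\D_{n,m}(s,\vec u)=\lambda_n(s,1)\sum_{I\in\cP(0,s)}\C_n(I,\vec u)-\lambda_n(0,s)\sum_{I\in\cP(s,1)}\C_n(I,\vec u).
\end{equation}

The smoothness assumption is that of \citet{Seg12}.

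\begin{condition}\label{cond}
For $j=1,\ldots,d$, the copula $C$ has a continuous partial derivative $\dot C_j=\partial C/\partial u_j$ on $V_j=\{\vec u\in[0,1]^d:0<u_j<1\}$.
\end{condition}

We set $\dot C_j=0$ outside $V_j$. A copula is nondecreasing and $1$-Lipschitz in each variable, so $0\leq\dot C_j\leq1$. With $\vec u^{\{j\}}=(1,\ldots,1,u_j,1,\ldots,1)$, the formula
$$
Lf(s,\vec u)=f(s,\vec u)-\sum_{j=1}^d\dot C_j(\vec u)f(s,\vec u^{\{j\}})
$$
therefore defines a bounded linear operator on $\ell^\infty([0,1]^{d+1})$. Let $\Z_C$ be the tight centred Gaussian process on $[0,1]^{d+1}$ with
$$
\cov\{\Z_C(s,\vec u),\Z_C(t,\vec v)\}=\min(s,t)\{C(\vec u\wedge\vec v)-C(\vec u)C(\vec v)\},
$$
where $\wedge$ is the componentwise minimum. Here is the main result.

\begin{prop}[\citealp{Roh16}]\label{main}
Let $b\in(0,1)$ and $m=\ip{nb}$. Assume that $\vec X_1,\ldots,\vec X_n$ are independent, that they share a copula $C$ satisfying Condition~\ref{cond}, and that their m.c.d.f.s are continuous and do not vary within a regime. Then $\D_{n,m}\leadsto\D_C$ in $\ell^\infty([0,1]^{d+1})$, where
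$$
\D_C(s,\vec u)=\C^0_C(s,\vec u)-s\,\C^0_C(1,\vec u),\qquad \C^0_C=L\Z_C.
$$
\end{prop}

The law of $\D_C$ depends on $C$, so the test is calibrated by resampling. Fix $B\geq1$, and let $\xi_i^{(\beta)}$, $i\leq n$, $\beta\leq B$, be standard normal variables, independent of each other and of the data. For a homogeneous block $I$, put $h=\min(|I|^{-1/2},1/2)$, $u_j^+=\min(u_j+h,1)$ and $u_j^-=\max(u_j-h,0)$. Let $\vec u^{j,\pm}$ be $\vec u$ with $u_j$ replaced by $u_j^\pm$, and define
\begin{align}
\dot C_{j,I}(\vec u)&=\frac{C_I(\vec u^{j,+})-C_I(\vec u^{j,-})}{u_j^+-u_j^-},\nonumber\\
\check\B^{(\beta)}_n(I,\vec u)&=\frac1{\sqrt n}\sum_{i\in I}\xi_i^{(\beta)}\{\1(\hat{\vec U}^I_i\leq\vec u)-C_I(\vec u)\},\nonumber\\
\check\C^{(\beta)}_n(I,\vec u)&=\check\B^{(\beta)}_n(I,\vec u)-\sum_{j=1}^d\dot C_{j,I}(\vec u)\,\check\B^{(\beta)}_n(I,\vec u^{\{j\}}).\label{checkC}
\end{align}
The replicate $\check\D^{(\beta)}_{n,m}$ is the right side of \eqref{D} with $\check\C^{(\beta)}_n$ in place of $\C_n$.\footnote{We follow the 2015 arXiv version of \citet{Roh16}. There the sum in \eqref{checkC} carries an extra factor $n^{-1/2}$. We read it as a misprint, since it appears neither in the proof given there nor in equation (4.3) of \citet{BKRS14}.}

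\begin{prop}[\citealp{Roh16}]\label{boot}
In the setting of Proposition~\ref{main},
$$
(\D_{n,m},\check\D^{(1)}_{n,m},\ldots,\check\D^{(B)}_{n,m})\leadsto(\D_C,\D_C^{(1)},\ldots,\D_C^{(B)})
$$
in $\ell^\infty([0,1]^{d+1})^{B+1}$, where the $B+1$ limits are independent and identically distributed (i.i.d.).
\end{prop}

The test statistic is $S_{n,m}=\Psi(\D_{n,m},C_{1:n,m})$, with $\Psi(f,H)=\sup_{s\in[0,1]}\int f(s,\vec u)^2\,\d H(\vec u)$. Its replicates are $\check S^{(\beta)}_{n,m}=\Psi(\check\D^{(\beta)}_{n,m},C_{1:n,m})$.

\begin{cor}\label{stat}
In the same setting, $(S_{n,m},\check S^{(1)}_{n,m},\ldots,\check S^{(B)}_{n,m})$ converges weakly to a vector of $B+1$ independent copies of $\Psi(\D_C,C)$.
\end{cor}

\section{Limit of the test process when several break times in the m.c.d.f.s are known}

Fix $p\geq1$ and integers $0=m_0\leq m_1\leq\cdots\leq m_{p+1}=n$, which may depend on $n$ in any way. Write $\vec m=(m_1,\ldots,m_p)$. The regimes are now the sets $\{m_{q-1}+1,\ldots,m_q\}$, and the formulas of Section~2 define $\D_{n,\vec m}$, $S_{n,\vec m}$ and their replicates. For $m_q=\ip{nb_q}$, the next statement contains Propositions~3.1 and~3.2 of \citet{Roh16}.

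\begin{prop}\label{multi}
Propositions~\ref{main} and~\ref{boot} and Corollary~\ref{stat} hold for these regimes, with $\vec m$ in place of $m$ and with the same limits.
\end{prop}

\begin{proof}
The appendices use only that $\cP(s,t)$ partitions $\{\ip{ns}+1,\ldots,\ip{nt}\}$ into a bounded number of homogeneous blocks. The bound is now $p+1$ instead of $2$.
\end{proof}

\section{Discussions}

\subsection{Strongly mixing observations}

Lemma~\ref{key} below does not assume independence, and it allows ties. It therefore also gives the extension of the limit theorem stated in Section~5.1 of \citet{Roh16}. We use the notation of Appendix~A.

Suppose that the probability integral transforms $\vec U_i$ come from a strictly stationary sequence whose strong mixing coefficients are $O(r^{-\gamma})$ at lag $r$, for some $\gamma>1$. By \citet[Theorem~1 and Lemma~2]{Buc15}, $\Z_n$ converges weakly to a centred Gaussian process $\Z_C$ with continuous paths and covariance
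$$
\min(s,t)\sum_{k=-\infty}^{\infty}\cov\{\1(\vec U_0\leq\vec u),\1(\vec U_k\leq\vec v)\}.
$$
A tie of multiplicity $\tau_n$ creates a jump of size $\tau_n/\sqrt n$ in a margin of $\Z_n(1,\cdot)$. Hence $\tau_n/\sqrt n\leq\omega(\Z_n,1/n)\p0$ by \eqref{equi}. The proof of Proposition~\ref{main} uses independence only to obtain these two convergences. So $\D_{n,\vec m}\leadsto\D_C$, with $\D_C$ built from the new $\Z_C$. We do not treat dependent multipliers.

\subsection{Comparison with earlier proofs}

Several ingredients are borrowed. The cut at the break times is from \citet{Roh16}. The decomposition behind \eqref{mvt} and the continuity of the paths of $\C^0_C$ are in \citet[Section~3]{Seg12}. Relation \eqref{quant} is the classical first step of the lemma of \citet{Ver72}. The control of ties by the oscillation of the empirical process follows \citet{BS14} and \citet{BKRS14}.

What we add is the use of the two observations of Section~1, and the inequality that results. They remove three stages of the earlier arguments.
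\begin{enumerate}
\item \emph{A limit theorem for quantiles.} \citet{Seg12} invokes the Bahadur--Kiefer theorem, and \citet{BV13} differentiate the inversion map. Here the elementary bound \eqref{quant} is used as it stands.
\item \emph{The analysis of the Taylor remainder.} Both papers estimate $\dot C_j(\vec w)-\dot C_j(\vec u)$ by truncating near the faces of the cube, and the second then goes through the faces in turn. Here this difference never occurs. The behaviour of $\dot C_j$ near the faces enters only through the continuity of $\C^0_C$.
\item \emph{The passage to all subsamples.} This is the object of Theorem~3.4 of \citet{BK16}, proved through the extended continuous mapping theorem. In \citet[Theorem~2.7 of the arXiv version]{VS14} it is a separate delta method, with an additional condition for short subsamples. Here it is the one-line bound \eqref{rect}.
\end{enumerate}
The first two savings apply already to the ordinary empirical copula process, that is, to the single block $\{1,\ldots,n\}$.

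\appendix

\section{Proof of Proposition \ref{main}}

Let $U_{ij}$ be the image of $X_{ij}$ under its own c.d.f., so that $\vec U_i=(U_{i1},\ldots,U_{id})$ has c.d.f.\ $C$. Almost surely, $U_{ij}>0$ and $X_{ij}$ is the image of $U_{ij}$ under the corresponding quantile function. We work on this event. Within a homogeneous block, the $X_{ij}$ and the $U_{ij}$ then have the same ranks. Put
$$
\Z_n(s,\vec u)=\frac1{\sqrt n}\sum_{i=1}^{\ip{ns}}\{\1(\vec U_i\leq\vec u)-C(\vec u)\}.
$$
Let $\tau_n$ be the largest multiplicity of a value in any of the $d$ lists $U_{1j},\ldots,U_{nj}$. For independent data, $\tau_n=1$ almost surely.

Write $|\cdot|$ for the maximum norm of a vector, and $\omega(f,\delta)=\sup_{|x-y|\leq\delta}|f(x)-f(y)|$. For $f\in\ell^\infty([0,1]^{d+1})$ and $I=\{k+1,\ldots,l\}$, put $f(I,\vec u)=f(l/n,\vec u)-f(k/n,\vec u)$. Then
\begin{equation}\label{rect}
\frac{|I|}{n}\,|\vec u-\vec v|\leq\delta^2
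\quad\Longrightarrow\quad
|f(I,\vec u)-f(I,\vec v)|\leq2\,\omega(f,\delta).
\end{equation}
Indeed, one of the two factors on the left is at most $\delta$, and we pair the four values of $f$ in that direction.

\begin{lemma}\label{key}
Assume Condition~\ref{cond}, and let $\delta_n=(2\|\Z_n\|/\sqrt n+\tau_n/n)^{1/2}$. For every homogeneous block $I$ and every $\vec u\in[0,1]^d$,
$$
|\C_n(I,\vec u)-L\Z_n(I,\vec u)|\leq R_n:=2(d+1)\,\omega(\Z_n,\delta_n)+2\,\omega(L\Z_n,\delta_n)+\frac{d\,\tau_n}{\sqrt n}.
$$
\end{lemma}

\begin{proof}
Let $G$ be the empirical c.d.f.\ of the $\vec U_i$, $i\in I$, with margins $G_j$, and let $a=|I|/\sqrt n$. Thus $\Z_n(I,\cdot)=a(G-C)$ and $\hat U^I_{ij}=G_j(U_{ij})$. Let $v_j$ be the largest point of $\{0\}\cup\{U_{ij}:i\in I\}$ at which $G_j\leq u_j$. Then
\begin{equation}\label{ranks}
\hat{\vec U}^I_i\leq\vec u\iff\vec U_i\leq\vec v\quad(i\in I),\qquad\text{so that}\qquad C_I(\vec u)=G(\vec v).
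\end{equation}
The jumps of $G_j$ are at most $\tau_n/|I|$, so $0\leq u_j-G_j(v_j)\leq\tau_n/|I|$. Since $\Z_n(I,\vec v^{\{j\}})=a\{G_j(v_j)-v_j\}$, this gives
\begin{equation}\label{quant}
|a(v_j-u_j)+\Z_n(I,\vec v^{\{j\}})|\leq\frac{\tau_n}{\sqrt n},
\qquad\text{and hence}\qquad
\frac{|I|}{n}\,|\vec v-\vec u|\leq\delta_n^2 .
\end{equation}

On the open segment from $\vec u$ to $\vec v$, each coordinate is either constant or stays in $(0,1)$. By Condition~\ref{cond}, the continuous function $C$ is continuously differentiable there in the coordinates that move. The mean value theorem gives a point $\vec w$ of the segment with $C(\vec v)-C(\vec u)=\sum_j\dot C_j(\vec w)(v_j-u_j)$; if $\vec v=\vec u$, take $\vec w=\vec u$. By \eqref{ranks} and \eqref{quant},
\begin{equation}\label{mvt}
\begin{split}
\C_n(I,\vec u)&=\Z_n(I,\vec v)+a\{C(\vec v)-C(\vec u)\}\\
&=\Z_n(I,\vec v)-\sum_{j=1}^d\dot C_j(\vec w)\,\Z_n(I,\vec v^{\{j\}})+r,
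\qquad |r|\leq\frac{d\,\tau_n}{\sqrt n}.
\end{split}
\end{equation}

Replace $\vec v$ by $\vec w$ in the $d+1$ terms of the last line that contain it. By \eqref{rect} and \eqref{quant}, this costs at most $2(d+1)\omega(\Z_n,\delta_n)$, and the result is exactly $L\Z_n(I,\vec w)+r$. Now replace $\vec w$ by $\vec u$. By \eqref{rect} with $f=L\Z_n$, this costs at most $2\omega(L\Z_n,\delta_n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
The $\vec U_i$ are i.i.d.\ with c.d.f.\ $C$. The sequential Donsker theorem states that $\Z_n\leadsto\Z_C$ in $\ell^\infty([0,1]^{d+1})$, and that $\Z_C$ has continuous paths \citep[Theorem~2.12.1 and Example~1.5.10]{VW96}. As $L$ is bounded, $L\Z_n\leadsto\C^0_C$. This limit also has continuous paths, because $\dot C_j$ is bounded and is continuous on $V_j$, while its continuous factor $\Z_C(s,\vec u^{\{j\}})$ vanishes outside $V_j$.

Whenever $Y_n\leadsto Y$ in $\ell^\infty([0,1]^{d+1})$ and $Y$ has continuous paths,
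\begin{equation}\label{equi}
\eta_n\p0\quad\Longrightarrow\quad\omega(Y_n,\eta_n)\p0 .
\end{equation}
Indeed, for all $\varepsilon,\eta>0$ the portmanteau theorem bounds $\limsup_n\Pr^*\{\omega(Y_n,\eta_n)\geq\varepsilon\}$ by $\Pr\{\omega(Y,\eta)\geq\varepsilon\}$, which tends to $0$ with $\eta$. Since $\|\Z_n\|$ is bounded in probability and $\tau_n/\sqrt n\p0$, we have $\delta_n\p0$. Applying \eqref{equi} to $\Z_n$ and $L\Z_n$ gives $R_n\p0$.

Finally, replace each $\C_n(I,\vec u)$ in \eqref{D} by $L\Z_n(I,\vec u)$. Each sum has at most two terms and now telescopes, and the two weights add up to $1$. Lemma~\ref{key} therefore gives, for all $(s,\vec u)$,
\begin{equation}\label{final}
\bigl|\D_{n,m}(s,\vec u)-\{L\Z_n(s,\vec u)-\lambda_n(0,s)L\Z_n(1,\vec u)\}\bigr|\leq2R_n .
\end{equation}
Since $|\lambda_n(0,s)-s|\leq1/n$, the process in braces converges weakly to $\D_C$, and so does $\D_{n,m}$.
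\end{proof}

\section{Proof of Proposition \ref{boot} and Corollary \ref{stat}}

\begin{proof}[Proof of Proposition \ref{boot}]
Put
$$
\Z^{(\beta)}_n(s,\vec u)=\frac1{\sqrt n}\sum_{i=1}^{\ip{ns}}\xi^{(\beta)}_i\{\1(\vec U_i\leq\vec u)-C(\vec u)\},\qquad
W^{(\beta)}_n(s)=\frac1{\sqrt n}\sum_{i=1}^{\ip{ns}}\xi^{(\beta)}_i .
$$
In its general form, Theorem~2.12.1 of \citet{VW96} states that the sequential empirical process of i.i.d.\ data, indexed by a Donsker class, converges weakly to the tight centred Gaussian process with covariance $\min(s,t)\cov(g,g')$. Apply it to the vectors $(\vec U_i,\xi_i^{(1)},\ldots,\xi_i^{(B)})$ and the functions $\1(\vec U\leq\vec u)$ and $\xi^{(\beta)}\1(\vec U\leq\vec u)$. These form finitely many pointwise measurable Vapnik--\v{C}ervonenkis classes with square integrable envelopes, hence a Donsker class. Taking linear combinations and computing covariances shows that $(\Z_n,\Z_n^{(1)},\ldots,\Z_n^{(B)})$ converges weakly to $B+1$ independent copies of $\Z_C$, and that each $W_n^{(\beta)}$ converges weakly to a Brownian motion. See also \citet[Theorem~1]{HKQ13}.

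It suffices to show, for each $\beta$, that
\begin{equation}\label{goal}
\sup_{I,\vec u}|\check\C^{(\beta)}_n(I,\vec u)-L\Z^{(\beta)}_n(I,\vec u)|\p0,
\end{equation}
where $I$ runs over the homogeneous blocks. The telescoping that led to \eqref{final} then applies to every replicate, and the continuous mapping theorem gives the joint limit.

\emph{The multiplier process.} With $G$ and $\vec v$ as in the proof of Lemma~\ref{key}, relation \eqref{ranks} gives
$$
\check\B^{(\beta)}_n(I,\vec u)=\Z^{(\beta)}_n(I,\vec v)-W^{(\beta)}_n(I)\{G(\vec v)-C(\vec v)\},
$$
where $W^{(\beta)}_n(I)=n^{-1/2}\sum_{i\in I}\xi_i^{(\beta)}$. The numbers $|I|/n$ and $|G(\vec v)-C(\vec v)|$ lie in $[0,1]$, and their product is $|\Z_n(I,\vec v)|/\sqrt n\leq\delta_n^2$. So one of them is at most $\delta_n$. With \eqref{rect}, \eqref{quant} and \eqref{equi}, we get
\begin{equation}\label{B}
\sup_{I,\vec u}|\check\B^{(\beta)}_n(I,\vec u)-\Z^{(\beta)}_n(I,\vec u)|
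\leq2\omega(\Z^{(\beta)}_n,\delta_n)+\omega(W^{(\beta)}_n,\delta_n)+2\delta_n\|W^{(\beta)}_n\|\p0 .
\end{equation}

\emph{The estimated derivatives.} There are no ties, so the numerator of $\dot C_{j,I}$ lies between $0$ and $u_j^+-u_j^-+1/|I|$. Its denominator is at least $h\geq1/(2|I|)$. Hence $0\leq\dot C_{j,I}\leq3$, and \eqref{B} reduces \eqref{goal} to showing, for each $j$, that
$$
E_n=\sup_{I,\vec u}|\dot C_{j,I}(\vec u)-\dot C_j(\vec u)|\,|\Z^{(\beta)}_n(I,\vec u^{\{j\}})|\p0 .
$$
Here we truncate, as in \citet[Proposition~3.2]{Seg12}. Fix $\eta\in(0,1/2)$ and let $n\geq4/\eta$. If $|I|\leq n\eta$ or $u_j\notin[\eta,1-\eta]$, the product is at most $6\omega(\Z_n^{(\beta)},\eta)$; in the second case we use that $\Z_n^{(\beta)}(s,\vec u^{\{j\}})=0$ when $u_j\in\{0,1\}$.

For the remaining $(I,\vec u)$, we have $h\leq h_n:=(n\eta)^{-1/2}$ and $h|I|/\sqrt n\geq\sqrt\eta$. By Lemma~\ref{key}, $\dot C_{j,I}(\vec u)$ differs from the same difference quotient of $C$ by at most
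$$
\eta^{-1/2}|\C_n(I,\vec u^{j,+})-\C_n(I,\vec u^{j,-})|\leq2\eta^{-1/2}\{R_n+\omega(L\Z_n,2h_n)\}\p0 .
$$
The quotient of $C$ tends to $\dot C_j(\vec u)$ uniformly over these $(I,\vec u)$, since $\dot C_j$ is uniformly continuous on $\{\eta/2\leq u_j\leq1-\eta/2\}$. As $\|\Z_n^{(\beta)}\|$ is bounded in probability, $E_n\leq6\omega(\Z_n^{(\beta)},\eta)+o_{\Pr}(1)$. Letting $n\to\infty$ and then $\eta\to0$, as in the proof of \eqref{equi}, gives $E_n\p0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{stat}]
By Lemma~\ref{key}, $\|C_{1:n,m}-C\|\leq(\|L\Z_n\|+2R_n)/\sqrt n\p0$. By Proposition~\ref{boot} and the continuous mapping theorem, it remains to check that $\Psi$ is continuous at $(f,C)$ when $f$ is continuous. Let bounded Borel functions $f_n$ and c.d.f.s $H_n$ on $[0,1]^d$ tend uniformly to $f$ and $C$. Then $|\Psi(f_n,H_n)-\Psi(f,H_n)|\leq\|f_n^2-f^2\|\to0$. The functions $s\mapsto\int f(s,\cdot)^2\,\d H_n$ are equicontinuous and converge pointwise to $s\mapsto\int f(s,\cdot)^2\,\d C$. They therefore converge uniformly, and $\Psi(f,H_n)\to\Psi(f,C)$.
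\end{proof}

\end{document}
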